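\documentclass[peerreview,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{Capacity Regions of Physically Degraded Gaussian Relay Broadcast Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider physically degraded Gaussian networks in which one source sends independent messages to $K$ nodes, each of which may also act as a full-duplex relay. We determine the capacity region for every $K$ and every placement of relays and receivers along the degradation order. For scalar channels the region is described in closed form by $K$ inequalities with no auxiliary parameters. We also determine it for parallel subchannels that share one degradation order. In both cases, feedback from weaker to stronger nodes does not enlarge the region. Finally, we determine the capacity region when a single relay serves any number of receivers over parallel physically degraded subchannels, where the receivers keep a common order and the position of the relay varies arbitrarily between subchannels.
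\end{abstract}

\section{Introduction}
Two classical capacity theorems for Gaussian networks rest on degradedness. Cover and El Gamal \cite{CEG} showed that decode-forward achieves the capacity of the physically degraded Gaussian relay channel, a case of the model of van der Meulen \cite{vdM}. Bergmans \cite{Bergmans} showed that superposition coding achieves the capacity region of the Gaussian broadcast channel with any number of receivers. Reznik, Kulkarni and Verd\'u \cite{RKV04} extended the first theorem to any number of relays, still with one destination.

Relay broadcast channels (RBCs) combine the two problems. Bounds for broadcast channels whose receivers also relay were given in \cite{RKV05}. Liang and Veeravalli \cite{LV} found the degraded Gaussian capacity region for two receivers, the stronger of which is the relay. Bhaskaran \cite{Bha} found it for a dedicated relay that is stronger than both receivers; see also \cite{BP}. Wang, Wu and Ma \cite{WWM} classified the channels with one dedicated relay and two receivers into Types I, II and III, according to whether the relay is the strongest, the middle or the weakest node, and studied each type separately. For parallel degraded subchannels, capacity results are known for the relay channel \cite{LVP} and for three-node RBCs \cite{LK}.

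These results cover many receivers with no relay, many relays with one receiver, and one relay with two receivers. To our knowledge, the capacity region was not known for one relay ahead of three receivers, or for two relays ahead of two receivers.

This paper solves the physically degraded Gaussian problem for all network sizes and all orders. In the scalar case with unit gains, let node $u$ have power $P_u$, where node $0$ is the source, and let node $k$ have noise variance $N_k$, where $0=N_0<N_1\le\dots\le N_K$. Start from $T_0=0$ and compute
\[
T_k=\big(\sqrt{T_{k-1}}+\sqrt{P_{k-1}}\big)^2-(N_k-N_{k-1})\big(2^{2(R_k+\dots+R_K)}-1\big).
\]
The rates $(R_1,\dots,R_K)$ are in the capacity region if and only if no $T_k$ is negative. We derive this from a capacity theorem for parallel subchannels with a common order. A further theorem, for one relay and any number of consistently ordered receivers, lets the relay occupy a different position on each subchannel. For two receivers it covers every parallel combination of Gaussian channels of Types I, II and III.

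The main difficulty is that the signal must be divided in two ways at once: by the receiver for which it is intended, and by the set of relays that already know it. The entropy power inequality gives a two-index array of residual powers that is monotone in each index. A decode-forward code needs more, namely that the array be the cumulative sum of nonnegative powers. We show that, in each subchannel, the array can be replaced by the minimum of two nondecreasing sequences. Both divisions then become partitions of a single power axis, and this gives a code.

The tools are classical. We use the conditional entropy power inequality as in \cite{Bergmans,EG81}, a decomposition of the transmit powers in the spirit of \cite{CEG,RKV04}, sliding-window decoding \cite{Carleial,XK}, partial decode-forward \cite{CEG}, and Tse's description of superposition coding by interference levels \cite{Tse}.

Section \ref{sec:model} defines the models, and Section \ref{sec:results} states the results. Sections \ref{sec:coding} and \ref{sec:outer} contain the coding schemes and the outer bounds. Section \ref{sec:closed} derives the closed form.

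Notation: Logarithms are to base 2, and $[a:b]=\{a,\dots,b\}$. For $N>0$ and an interval $I=[a,b)$ with $0\le a\le b$, let
\[
C(I,N)=\frac12\log\frac{b+N}{a+N},
\]
with $C(\emptyset,N)=0$. This is the rate of a Gaussian signal of power $b-a$ against interference of power $a$ and noise of power $N$. It is additive over adjacent intervals and nonincreasing in $N$.

\section{System Model}\label{sec:model}
All signals are real. There are $L$ parallel subchannels, indexed by $l$. The noises are zero-mean Gaussian, independent of the messages, independent across subchannels and i.i.d.\ in time. Within a subchannel they are \emph{nested}: when they are listed in order of increasing variance, each equals the previous one plus an independent Gaussian variable. This is the physical degradedness assumption.

\subsection{Networks with a fixed order}\label{sec:modelA}
The network has a source, called node $0$, and nodes $1,\dots,K$. Node $u$ sends $X_{u,l}$ on subchannel $l$, and node $k\ge1$ receives
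\begin{equation}\label{eq:modelA}
Y_{k,l}=\sum_{u=0}^{k-1}g_{u,l}X_{u,l}+\sum_{u=k}^{K}f_{k,u,l}X_{u,l}+Z_{k,l}.
\end{equation}
The noise $Z_{k,l}$ has variance $N_{k,l}$, and $0<N_{1,l}\le\dots\le N_{K,l}$ for every $l$. Nodes with smaller indices are called stronger. The gains $g_{u,l}\ge0$ and $f_{k,u,l}\in\mathbb{R}$ are arbitrary.

For $L=1$, the choice $f=0$, $g=1$ gives the chain of \cite{RKV04}, and $f=g=1$ gives the Gaussian model of \cite{WWM}. More generally, take any network in which $Y_k$ is a nonzero multiple of $Y_{k-1}$, plus a linear combination of $X_{k-1},\dots,X_K$, plus independent Gaussian noise. It has the form \eqref{eq:modelA} after rescaling the outputs and changing the signs of inputs.

The messages $M_k$ are independent and uniform on $[1:2^{nR_k}]$. A code of length $n$ consists of
\begin{itemize}
\item a source encoder, which maps $(M_1,\dots,M_K)$ to the source inputs;
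\item for each node $u\ge1$ and time $i$, a map from its outputs before time $i$, on all subchannels, to its inputs at time $i$;
\item for each node $k\ge1$, a decoder that estimates $M_k$ from its outputs.
\end{itemize}
The power constraints are $\frac1n\sum_{i,l}\E X_{u,l,i}^2\le P_u$. A rate tuple is achievable if the probability of any decoding error can be made to vanish as $n\to\infty$. The capacity region is the closure of the set of achievable tuples. A pure receiver has $P_k=0$ and a dedicated relay has $R_k=0$, so the model includes every placement of relays and receivers.

In the network \emph{with feedback}, the inputs of node $u\ge0$ may also depend on the past outputs of nodes $u+1,\dots,K$.

\subsection{One relay with a variable position}\label{sec:modelB}
Here there are a source, one dedicated relay $r$, and $K$ receivers that do not transmit. Node $v\in\{r,1,\dots,K\}$ receives
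\begin{equation}\label{eq:modelB}
Y_{v,l}=g_{0,l}X_{0,l}+g_{r,l}X_{r,l}+Z_{v,l},\qquad g_{0,l},g_{r,l}\ge0 .
\end{equation}
The receivers satisfy $0<N_{1,l}\le\dots\le N_{K,l}$ for every $l$. The relay's noise variances $N_{r,l}>0$ are arbitrary. The power constraints are $P_0$ and $P_r$, and codes are defined as above, without feedback. When $K=2$, each subchannel may be of any of the three types in \cite{WWM}.

\section{Capacity Results}\label{sec:results}
A \emph{power allocation with $J$ stages} is a family $p_{u,v,l}\ge0$, for $0\le u<v\le J$, such that $\sum_{v,l}p_{u,v,l}\le P_u$ for every $u$. Stage $v$ is the part of the signal that transmitters $0,\dots,v-1$ send coherently. Its received power and the cumulative powers are
\begin{equation}\label{eq:A}
D_{v,l}=\Big(\sum_{u<v}g_{u,l}\sqrt{p_{u,v,l}}\Big)^2,\qquad A_{j,l}=\sum_{v=1}^{j}D_{v,l},\qquad A_{0,l}=0 .
\end{equation}
A \emph{layering} is a family of thresholds $0=\alpha_{1,l}\le\alpha_{2,l}\le\dots\le\alpha_{K+1,l}$. Layer $k$ on subchannel $l$ is the interval $\Lambda_{k,l}=[\alpha_{k,l},\alpha_{k+1,l})$.

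\begin{Theorem}\label{th:fixed}
The capacity region of the network of Section \ref{sec:modelA}, with or without feedback, is the set of nonnegative tuples $(R_1,\dots,R_K)$ such that
\begin{equation}\label{eq:region}
R_j+\dots+R_m\le\sum_{l=1}^L\frac12\log\frac{\min\{A_{j,l},\alpha_{m+1,l}\}+N_{j,l}}{\alpha_{j,l}+N_{j,l}},\qquad 1\le j\le m\le K,
\end{equation}
for some power allocation with $K$ stages and some layering with $\alpha_{k+1,l}\le A_{k,l}$ for all $k,l$.
\end{Theorem}
\begin{proof}
Achievability is proved in Section \ref{sec:inA} and the converse in Section \ref{sec:outA}.
\end{proof}

For one subchannel, all parameters can be eliminated.

\begin{Theorem}\label{th:closed}
Let $L=1$ in Section \ref{sec:modelA}, and put $N_0=0$ and
\[
W_k=(N_k-N_{k-1})\big(2^{2(R_k+\dots+R_K)}-1\big).
\]
With or without feedback, a nonnegative tuple $(R_1,\dots,R_K)$ is in the capacity region if and only if the recursion
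\begin{equation}\label{eq:rec}
T_0=0,\qquad T_k=\big(\sqrt{T_{k-1}}+g_{k-1}\sqrt{P_{k-1}}\big)^2-W_k
\end{equation}
gives $T_k\ge0$ successively for $k=1,\dots,K$.
\end{Theorem}
\begin{proof}
See Section \ref{sec:closed}.
\end{proof}

One can read \eqref{eq:rec} as a power budget. The $k$th noise increment consumes the power $W_k$, which depends only on the total rate that must pass it. The unspent power then adds in amplitude to the power of the next relay.

\begin{Remark}
If $P_1=\dots=P_K=0$, then \eqref{eq:rec} becomes $\sum_kW_k\le g_0^2P_0$, which is the region of \cite{Bergmans}. Setting $R_1=\dots=R_{K-1}=0$ gives the multirelay capacity of \cite{RKV04}. The case $K=2$ is the degraded Gaussian channel of \cite{LV}.
\end{Remark}

\begin{Remark}
In the notation of \cite{WWM}, the source and relay have powers $P$ and $P_r$, the receivers have noise variances $\sigma_1^2\le\sigma_2^2$, and the relay has noise variance $\sigma_3^2$. Put $s=2^{2(R_1+R_2)}-1$ and $s_2=2^{2R_2}-1$. Theorem \ref{th:closed} gives
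\begin{align*}
\text{Type I:}\quad&T=P-\sigma_3^2s\ge0,\qquad(\sigma_1^2-\sigma_3^2)s+(\sigma_2^2-\sigma_1^2)s_2\le(\sqrt T+\sqrt{P_r})^2;\\
\text{Type II:}\quad&T=P-\sigma_1^2s-(\sigma_3^2-\sigma_1^2)s_2\ge0,\qquad(\sigma_2^2-\sigma_3^2)s_2\le(\sqrt T+\sqrt{P_r})^2;\\
\text{Type III:}\quad&\sigma_1^2s+(\sigma_2^2-\sigma_1^2)s_2\le P .
\end{align*}
The first region is that of \cite{Bha}. The second corrects the Type-II formula in \cite[Theorem 4]{WWM}, which omits the coherent combining of the source and relay signals. For example, if $P=2$, $P_r=1$, $\sigma_1^2\le\sigma_3^2=1$ and $\sigma_2^2=5$, then $(R_1,R_2)=(0,\frac12)$ is in the capacity region. That formula requires $R_2\le\frac12\log\frac85$.
\end{Remark}

For the model of Section \ref{sec:modelB} we use allocations with two stages, with the relay as transmitter $1$. Explicitly,
\[
A_{1,l}=g_{0,l}^2\,p_l,\qquad A_{2,l}=A_{1,l}+\big(g_{0,l}\sqrt{p_l'}+g_{r,l}\sqrt{q_l}\big)^2,
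\]
where $p_l,p_l',q_l\ge0$, $\sum_l(p_l+p_l')\le P_0$ and $\sum_lq_l\le P_r$. Let $N^*_{k,l}=\min\{N_{k,l},N_{r,l}\}$.

\begin{Theorem}\label{th:variable}
The capacity region of the channel of Section \ref{sec:modelB} is the set of tuples for which
\begin{align}
R_k&=\sum_{l}C(\Lambda_{k,l},N_{k,l}),&&1\le k\le K,\label{eq:B1}\\
R_1+\dots+R_m&\le\sum_{k=1}^m\sum_lC\big(\Lambda_{k,l}\cap[0,A_{1,l}),\,N^*_{k,l}\big),&&1\le m\le K,\label{eq:B2}
\end{align}
for some power allocation with two stages and some layering with $\alpha_{K+1,l}\le A_{2,l}$ for all $l$.
\end{Theorem}
\begin{proof}
Achievability is proved in Section \ref{sec:inB} and the converse in Section \ref{sec:outB}.
\end{proof}

\begin{Remark}
In both schemes, node $j$ decodes all of $M_j,\dots,M_K$. The theorems therefore also cover messages wanted by several nodes: the rate of such a message is added to the rate of the weakest node that wants it.
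\end{Remark}

\section{Coding Schemes}\label{sec:coding}
We use block-Markov coding with $B$ message blocks and a fixed number of extra blocks. Each block has length $n$. The $k$th message of block $b$ is $M_k(b)$. For $b\notin[1:B]$ it is a constant known to all nodes. The rate loss vanishes as $B\to\infty$.

It suffices to achieve $1-\epsilon$ times a given rate tuple. This makes every decoding constraint with a positive left side strict. By continuity we may then scale all powers and thresholds by a common factor slightly below $1$. A node whose word would exceed the energy $nP_u$ sends zeros instead. If no earlier decoding has failed, this event has vanishing probability by the law of large numbers.

We bound the probability of a first decoding failure. Each step is therefore analyzed with the true earlier messages and the intended transmitted words. All probabilities are averaged over random codebooks, so a union bound over the finitely many steps yields a good deterministic code. The following standard fact is used at every step.

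\begin{Lemma}\label{lem:dec}
A decoder has finitely many observations of length $n$, indexed by $q$. For each $q$, let $I_{q,j},\dots,I_{q,K}$ be consecutive, possibly empty, intervals starting at $a_q$. Observation $q$ is the sum of i.i.d.\ Gaussian noise of variance $a_q+N_q$ and one codeword for each layer $k\in[j:K]$. That codeword comes from an i.i.d.\ $\mathcal N(0,|I_{q,k}|)$ codebook indexed by $(M_k,\dots,M_K)$. All codebooks and noises are independent. Suppose that, for each $m\in[j:K]$, the sum $R_j+\dots+R_m$ is zero or is less than
\[
\Gamma_m=\sum_q\sum_{k=j}^mC(I_{q,k},N_q).
\]
Then $(M_j,\dots,M_K)$ can be decoded with vanishing error probability.
\end{Lemma}
\begin{proof}
By additivity of $C$, the number $\Gamma_m$ is the mutual information per symbol between layers $j,\dots,m$ and the observations, given the layers above $m$. Accept a candidate tuple if, for every $m$, the corresponding conditional information density is at least $n(\Gamma_m-\delta)$. The true tuple is accepted with probability tending to one.

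Consider a wrong tuple whose largest wrong index is $m$. Its codewords above layer $m$ are the true ones. Its codewords in layers $j,\dots,m$ are independent of these and of the observations. It therefore passes test $m$ with probability at most $2^{-n(\Gamma_m-\delta)}$. There are at most $2^{n(R_j+\dots+R_m)}$ such tuples, and none if this sum of rates is zero. Take $\delta$ small and apply the union bound.
\end{proof}

\subsection{Inner bound for networks with a fixed order}\label{sec:inA}
Fix an allocation and a layering as in Theorem \ref{th:fixed}. Define the \emph{cells}
\[
I_{v,k,l}=[A_{v-1,l},A_{v,l})\cap\Lambda_{k,l},
\]
where $v$ is the stage and $k$ is the layer. The nonempty cells of subchannel $l$ partition $[0,\alpha_{K+1,l})$ and have two properties.
\begin{enumerate}
\item[(i)] If $I_{v,k,l}$ is nonempty, then $v\le k$. This holds because $\alpha_{k+1,l}\le A_{k,l}$.
\item[(ii)] If $I_{v',k',l}$ lies above $I_{v,k,l}$, then $v'\ge v$ and $k'\ge k$.
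\end{enumerate}

\subsubsection{Codebook}
For each block and each nonempty cell $I_{v,k,l}$, generate an independent i.i.d.\ $\mathcal N(0,|I_{v,k,l}|)$ codebook indexed by the values of $(M_k,\dots,M_K)$. In block $b$ this cell carries
\[
\big(M_k(b-v+1),\dots,M_K(b-v+1)\big).
\]
Let $V_{v,l}(b)$ be the sum of the codewords of stage $v$ on subchannel $l$. Its variance per symbol is at most $D_{v,l}$.

\subsubsection{Encoding}
In block $b$, node $u$ sends
\[
X_{u,l}(b)=\sum_{v>u:\,D_{v,l}>0}\sqrt{p_{u,v,l}/D_{v,l}}\;V_{v,l}(b).
\]
Its expected power is at most $\sum_{v,l}p_{u,v,l}$. By (i), this word depends only on messages $M_k(b')$ with $k>u$ and $b'\le b-u$. Node $u\ge1$ will have decoded these by the end of block $b-1$. By \eqref{eq:A},
\[
\sum_{u=0}^{K-1}g_{u,l}X_{u,l}(b)=\sum_vV_{v,l}(b).
\]
Node $j$ also knows the words sent in block $b$ by all nodes $u\ge j$. It can therefore turn its output \eqref{eq:modelA} into $\sum_vV_{v,l}(b)+Z_{j,l}(b)$.

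\subsubsection{Decoding}
Node $j$ decodes $(M_j(b),\dots,M_K(b))$ at the end of block $b+j-1$. Consider each pair $(v,l)$ with $v\le j$ for which some cell $I_{v,k,l}$ with $k\ge j$ is nonempty. For this pair the node uses subchannel $l$ in block $b+v-1$.

By (ii), all nonempty cells of later stages on this subchannel belong to layers $k\ge j$. They carry messages of blocks before $b$, so the node subtracts them. The cells $I_{v,k,l}$ with $k\ge j$ carry the desired messages. The remaining cells partition the interval below these, and are treated as Gaussian noise.

Different pairs $(v,l)$ use independent codebooks and noises, so Lemma \ref{lem:dec} applies with
\[
\Gamma_m=\sum_l\sum_{v\le j}\sum_{k=j}^mC(I_{v,k,l},N_{j,l})
=\sum_lC\big([\alpha_{j,l},\alpha_{m+1,l})\cap[0,A_{j,l}),\,N_{j,l}\big).
\]
Since $\alpha_{j,l}\le A_{j,l}$, this is the right side of \eqref{eq:region}. This proves achievability in Theorem \ref{th:fixed}.

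\subsection{Inner bound for one relay with a variable position}\label{sec:inB}
Fix parameters and rates satisfying \eqref{eq:B1} and \eqref{eq:B2}. Split each layer into a \emph{fresh} cell and a \emph{coherent} cell:
\[
F_{k,l}=\Lambda_{k,l}\cap[0,A_{1,l}),\qquad G_{k,l}=\Lambda_{k,l}\cap[A_{1,l},A_{2,l}).
\]
Call $F_{k,l}$ \emph{direct} if $N_{k,l}<N_{r,l}$, and \emph{relayed} otherwise. Since $N_{k,l}$ is nondecreasing in $k$, the direct cells of a subchannel lie below its relayed cells.

Split $M_k$ into $(M_k',M_k'')$, with rates
\begin{align}
R_k''&=\sum_{l:\,F_{k,l}\text{ direct}}C(F_{k,l},N_{k,l}),\label{eq:split1}\\
R_k'&=\sum_{l:\,F_{k,l}\text{ relayed}}C(F_{k,l},N_{k,l})+\sum_lC(G_{k,l},N_{k,l}).\label{eq:split2}
\end{align}
By \eqref{eq:B1}, these add up to $R_k$. Subtracting $R_1''+\dots+R_m''$ from \eqref{eq:B2} gives
\begin{equation}\label{eq:relay}
R_1'+\dots+R_m'\le\sum_{k=1}^m\ \sum_{l:\,F_{k,l}\text{ relayed}}C(F_{k,l},N_{r,l}).
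\end{equation}

\subsubsection{Codebook}
For each block and each nonempty cell, generate an independent Gaussian codebook whose variance is the length of the cell. In block $b$,
\begin{itemize}
\item a direct cell of layer $k$ carries $M_k''(b)$;
\item a relayed cell of layer $k$ carries $(M_k'(b),\dots,M_K'(b))$;
\item a coherent cell of layer $k$ carries $(M_k'(b-1),\dots,M_K'(b-1))$.
\end{itemize}

\subsubsection{Encoding}
The fresh cells form stage 1, which the source sends alone. The coherent cells form stage 2, which the source and relay send together. The amplitudes are those of Section \ref{sec:inA}. Every node thus receives the sum of all the codewords plus its own noise.

\subsubsection{Decoding at the relay}
After block $b$, the relay subtracts the coherent cells and treats the direct cells as noise. The direct cells partition the interval below the relayed cells. By Lemma \ref{lem:dec} and \eqref{eq:relay}, the relay decodes $(M_1'(b),\dots,M_K'(b))$.

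\subsubsection{Decoding at the receivers}
After block $b+1$, receiver $j$ decodes $M_K(b),M_{K-1}(b),\dots,M_j(b)$ in this order. For $M_k(b)$ it uses the cells $F_{k,l}$ in block $b$ and the cells $G_{k,l}$ in block $b+1$.

Every codeword above these cells is already known. Above $F_{k,l}$ in block $b$ lie fresh cells of higher layers, and coherent cells of layers at least $k$, which carry messages of block $b-1$. Above $G_{k,l}$ in block $b+1$ lie only coherent cells of higher layers, which carry messages of block $b$.

The receiver subtracts these codewords and treats the lower cells as noise. Since $N_{j,l}\le N_{k,l}$, Lemma \ref{lem:dec} with a single layer, together with \eqref{eq:split1} and \eqref{eq:split2}, shows that it decodes both $M_k''(b)$ and $M_k'(b)$. This proves achievability in Theorem \ref{th:variable}.

\section{Outer Bounds}\label{sec:outer}
\subsection{Preliminary lemmas}
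Fix a sequence of codes with vanishing error probability. In this subsection every output has the form
\begin{equation}\label{eq:common}
Y_{v,l,i}=S_{l,i}+Z_{v,l,i},
\end{equation}
where $S_{l,i}$ is the same linear combination of the inputs for all nodes $v$.

Order the positions $(i,l)$ lexicographically. A \emph{history} $\cF$ is specified by a set of messages and a set of nodes. At position $(i,l)$ it is the collection $\cF_{i,l}$ consisting of those messages and all outputs of those nodes at earlier positions. The inputs at time $i$ depend only on the messages and on outputs before time $i$. Hence the noises at position $(i,l)$ are independent of the messages, of $S_{l,i}$, and of all outputs at earlier positions.

Let $Z_N\sim\mathcal N(0,N)$ be independent of everything else. Define the \emph{residual power} $\eta_l(\cF,N)$ by
\[
\frac1n\sum_{i=1}^nh(S_{l,i}+Z_N\mid\cF_{i,l})=\frac12\log\big(2\pi e\,(\eta_l(\cF,N)+N)\big).
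\]

\begin{Lemma}\label{lem:epi}
(a) We have $0\le\eta_l(\cF,N)\le\frac1n\sum_i\E\big(S_{l,i}-\E[S_{l,i}\mid\cF_{i,l}]\big)^2$.

(b) If $\cF\supseteq\cF'$ and $N\le N'$, then $\eta_l(\cF,N)\le\eta_l(\cF',N')$.
\end{Lemma}
\begin{proof}
Let $Q$ be an independent uniform time index, and put $S=S_{l,Q}$ and $U=(Q,\cF_{Q,l})$. The average in the definition of $\eta_l$ is $h(S+Z_N|U)$. It is at least $h(Z_N)$, and at most the entropy of a Gaussian variable of variance $\E(S-\E[S|U])^2+N$. This proves (a).

The conditional entropy power inequality \cite{EK} states that
\[
2^{2h(V+V'|U)}\ge2^{2h(V|U)}+2^{2h(V'|U)}
\]
when $V$ and $V'$ are conditionally independent given $U$. Take $V=S+Z_N$ and an independent $V'\sim\mathcal N(0,N'-N)$. This gives $\eta_l(\cF,N)\le\eta_l(\cF,N')$. Removing conditioning cannot decrease entropy, which proves (b).
\end{proof}

\begin{Lemma}\label{lem:fano}
There is a sequence $\epsilon_n\to0$ for which $\tilde R_k=\max\{R_k-\epsilon_n,0\}$ has the following property. Let $\cV$ be a set of nodes whose outputs determine the estimate of $M_k$. Let $N_{\cV,l}$ be the smallest noise variance in $\cV$ on subchannel $l$. Let $\cF$ be the history of $M_{k+1},\dots,M_K$ and the nodes in $\cV$, and let $\cF^+$ be $\cF$ with $M_k$ added. Then
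\[
\tilde R_k\le\sum_l\frac12\log\frac{\eta_l(\cF,N_{\cV,l})+N_{\cV,l}}{\eta_l(\cF^+,N_{\cV,l})+N_{\cV,l}} .
\]
\end{Lemma}
\begin{proof}
By Fano's inequality, independence of the messages and the chain rule,
\[
n\tilde R_k\le I(M_k;Y_{\cV}^n\mid M_{k+1},\dots,M_K)=\sum_{i,l}I(M_k;Y_{\cV,l,i}\mid\cF_{i,l}).
\]
The noises are nested. Thus each output in $Y_{\cV,l,i}$ is the least noisy one plus further noise, and these further noises are jointly independent of that output and of $\cF^+_{i,l}$. So only the least noisy output contributes, and each term equals
\[
h(S_{l,i}+Z_{N_{\cV,l}}\mid\cF_{i,l})-h(S_{l,i}+Z_{N_{\cV,l}}\mid\cF^+_{i,l}).
\]
Sum over $i$ and $l$, and divide by $n$.
\end{proof}

\begin{Lemma}\label{lem:power}
Let $S_{l,i}=\sum_{u=0}^{J-1}g_{u,l}X_{u,l,i}$. Suppose that $\cH_{1,i}\supseteq\dots\supseteq\cH_{J,i}$ are collections of random variables, and that $X_{u,l,i}$ is a function of $\cH_{u,i}$ for $1\le u<J$. Then there is a power allocation with $J$ stages such that, for all $j$ and $l$,
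\[
\frac1n\sum_i\E\big(S_{l,i}-\E[S_{l,i}\mid\cH_{j,i}]\big)^2\le A_{j,l}.
\]
\end{Lemma}
\begin{proof}
Work in the Hilbert space of random sequences with $\|V\|^2=\frac1n\sum_i\E V_i^2$. Let $\Pi_0$ be the identity and let $(\Pi_jV)_i=\E[V_i|\cH_{j,i}]$. These projections are nested, so the operators $\Delta_v=\Pi_{v-1}-\Pi_v$ are mutually orthogonal projections.

Put $p_{u,v,l}=\|\Delta_vX_{u,l}\|^2$ for $u<v$. By Bessel's inequality, $\sum_{v,l}p_{u,v,l}\le P_u$. For $u\ge v$, both $\Pi_{v-1}$ and $\Pi_v$ fix $X_{u,l}$, so $\Delta_vX_{u,l}=0$. The triangle inequality now gives $\|\Delta_vS_l\|^2\le D_{v,l}$. Hence
\[
\|S_l-\Pi_jS_l\|^2=\sum_{v\le j}\|\Delta_vS_l\|^2\le A_{j,l}.\qedhere
\]
\end{proof}

The sets in Theorems \ref{th:fixed} and \ref{th:variable} are closed, because their parameters range over compact sets and their constraints are continuous. It therefore suffices to show that $(\tilde R_1,\dots,\tilde R_K)$ belongs to the relevant set for each $n$.

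\subsection{Outer bound for networks with a fixed order}\label{sec:outA}
Allow feedback, and put $S_l=\sum_{u=0}^{K-1}g_{u,l}X_{u,l}$. The difference between $Y_{k,l}$ and $S_l+Z_{k,l}$ is a linear combination of the inputs of nodes $k,\dots,K$. These inputs are functions of the past outputs of the same nodes. By induction on time, replacing every $Y_{k,l}$ by $S_l+Z_{k,l}$ does not change the information in the outputs of nodes $j,\dots,K$, for any $j$ and up to any position. We make this replacement, so that \eqref{eq:common} holds.

Apply Lemma \ref{lem:power} with $J=K$, where $\cH_{j,i}$ consists of the outputs of nodes $j,\dots,K$ before time $i$. This gives a power allocation.

For $j\in[1:K]$ and $k\in[j:K+1]$, let $\cF_{j,k}$ be the history of the messages $M_k,\dots,M_K$ and the nodes $j,\dots,K$. For $k=K+1$ it contains no messages. Define
\[
\beta_{j,k,l}=\eta_l(\cF_{j,k},N_{j,l}).
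\]
By Lemma \ref{lem:epi}(b), this array is nondecreasing in $j$ and in $k$. The history $\cF_{j,k}$ contains $\cH_{j,i}$ at every position of time $i$. Thus Lemmas \ref{lem:epi}(a) and \ref{lem:power} give
\begin{equation}\label{eq:betaA}
0\le\beta_{j,k,l}\le A_{j,l}.
\end{equation}
Lemma \ref{lem:fano} with $\cV=[j:K]$ gives, for $j\le k\le K$,
\[
\tilde R_k\le\sum_l\frac12\log\frac{\beta_{j,k+1,l}+N_{j,l}}{\beta_{j,k,l}+N_{j,l}}.
\]
The sum over $k\in[j:m]$ telescopes:
\begin{equation}\label{eq:tele}
\tilde R_j+\dots+\tilde R_m\le\sum_l\frac12\log\frac{\beta_{j,m+1,l}+N_{j,l}}{\beta_{j,j,l}+N_{j,l}}.
\end{equation}

Define $\alpha_{1,l}=0$ and $\alpha_{k+1,l}=\beta_{k,k+1,l}$ for $k\in[1:K]$. Monotonicity and \eqref{eq:betaA} give
\[
\alpha_{k,l}\le\beta_{k,k,l}\le\alpha_{k+1,l}\le A_{k,l},
\]
so this is a layering as in Theorem \ref{th:fixed}. For $j\le m$ they also give
\[
\beta_{j,j,l}\ge\alpha_{j,l},\qquad\beta_{j,m+1,l}\le\min\{A_{j,l},\alpha_{m+1,l}\}.
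\]
Substituting these two bounds in \eqref{eq:tele} yields \eqref{eq:region}. This completes the proof of Theorem \ref{th:fixed}.

\subsection{Outer bound for one relay with a variable position}\label{sec:outB}
The model \eqref{eq:modelB} already has the form \eqref{eq:common}. Apply Lemma \ref{lem:power} with $J=2$, where $\cH_{1,i}$ consists of the relay's outputs before time $i$ and $\cH_{2,i}$ is empty. This gives $A_{1,l}$ and $A_{2,l}$.

\subsubsection{Two layerings}
Let $\cF_k$ be the history of the messages $M_k,\dots,M_K$ and the receivers $k,\dots,K$. Let $\cF_k^r$ be the same history with the relay added. For $k\in[2:K]$, define
\[
\alpha_{k,l}=\eta_l(\cF_k,N_{k,l}),\qquad\beta_{k,l}=\eta_l(\cF_k^r,N^*_{k,l}).
\]
Also put $\alpha_{1,l}=\beta_{1,l}=0$, $\alpha_{K+1,l}=A_{2,l}$ and $\beta_{K+1,l}=A_{1,l}$. By Lemmas \ref{lem:epi} and \ref{lem:power}, both families are layerings, and
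\begin{equation}\label{eq:order}
\beta_{k,l}\le\alpha_{k,l}\ \text{ for all }k,\qquad\alpha_{K+1,l}\le A_{2,l},\qquad\beta_{K+1,l}\le A_{1,l}.
\end{equation}

Apply Lemma \ref{lem:fano} with $\cV=[k:K]$. The residual power in the denominator is at least $\alpha_{k,l}$. For $k<K$, the history in the numerator contains $\cF_{k+1}$, and $N_{k,l}\le N_{k+1,l}$. Its residual power is therefore at most $\alpha_{k+1,l}$. For $k=K$, the same bound follows from Lemmas \ref{lem:epi}(a) and \ref{lem:power}. Hence
\begin{equation}\label{eq:ca}
\tilde R_k\le\sum_lC\big([\alpha_{k,l},\alpha_{k+1,l}),N_{k,l}\big).
\end{equation}
The same argument with $\cV=[k:K]\cup\{r\}$ gives
\begin{equation}\label{eq:cb}
\tilde R_k\le\sum_lC\big([\beta_{k,l},\beta_{k+1,l}),N^*_{k,l}\big).
\end{equation}

\subsubsection{Making the first family of constraints tight}
We now modify the two layerings so that every inequality \eqref{eq:ca} is an equality, while \eqref{eq:order} and \eqref{eq:cb} remain true. Treat $k=1,\dots,K$ in order. Step $k$ changes only the thresholds of index $k+1$.

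Move the vector $(\alpha_{k+1,l})_l$ along two line segments. The first goes from its present value to $(\max\{\alpha_{k,l},\beta_{k+1,l}\})_l$. The second goes from there to $(\alpha_{k,l})_l$. No coordinate increases, and the right side of \eqref{eq:ca} decreases continuously to zero. Stop at a point where it equals $\tilde R_k$. Then replace $\beta_{k+1,l}$ by $\min\{\beta_{k+1,l},\alpha_{k+1,l}\}$.

Since $\beta_{k,l}\le\alpha_{k,l}\le\alpha_{k+1,l}$, both families are still layerings, and \eqref{eq:order} still holds. The constraints of index $k+1$ have only been relaxed. It remains to check \eqref{eq:cb} for index $k$.

If we stopped on the first segment, the $\beta$ thresholds have not changed. Suppose we stopped on the second. On each subchannel, either $\alpha_{k+1,l}=\alpha_{k,l}$, or $\alpha_{k+1,l}$ is at most the old $\beta_{k+1,l}$ and so equals the new one. In both cases,
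\[
[\alpha_{k,l},\alpha_{k+1,l})\subseteq[\beta_{k,l},\beta_{k+1,l}).
\]
Because $N^*_{k,l}\le N_{k,l}$, the right side of \eqref{eq:cb} is at least that of \eqref{eq:ca}, which is $\tilde R_k$. This completes step $k$. After $K$ steps, \eqref{eq:B1} holds for the rates $\tilde R_k$.

\subsubsection{Removing the second layering}
Let $\Lambda_{k,l}$ be the layers of the modified $\alpha$. Since $\beta_{k+1,l}\le\alpha_{k+1,l}$, the interval $[\beta_{k,l},\beta_{k+1,l})$ meets only layers $\Lambda_{t,l}$ with $t\le k$. For these layers, $N^*_{t,l}\le N^*_{k,l}$. Summing \eqref{eq:cb} over $k\le m$ therefore gives
\begin{align*}
\tilde R_1+\dots+\tilde R_m
&\le\sum_l\sum_{k\le m}\sum_{t\le k}C\big([\beta_{k,l},\beta_{k+1,l})\cap\Lambda_{t,l},\,N^*_{t,l}\big)\\
&\le\sum_l\sum_{t\le m}C\big(\Lambda_{t,l}\cap[0,A_{1,l}),\,N^*_{t,l}\big).
\end{align*}
The last step holds because the intervals $[\beta_{k,l},\beta_{k+1,l})$ are disjoint subsets of $[0,A_{1,l})$. This is \eqref{eq:B2}, and Theorem \ref{th:variable} is proved.

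\section{Proof of Theorem \ref{th:closed}}\label{sec:closed}
We evaluate Theorem \ref{th:fixed} for $L=1$ and drop the index $l$. The region depends on $g_u$ and $P_u$ only through $g_u^2P_u$, so we may assume $g_u=1$.

\subsection{Eliminating the layering}
Fix an allocation. We claim that a layering as in Theorem \ref{th:fixed} satisfying \eqref{eq:region} exists if and only if
\begin{equation}\label{eq:cum}
A_j\ge W_1+\dots+W_j,\qquad1\le j\le K.
\end{equation}
Define $\alpha_1^*=0$ and $\alpha_{k+1}^*+N_k=2^{2R_k}(\alpha_k^*+N_k)$. By induction,
\[
\alpha_j^*+N_j=\sum_{v\le j}(N_v-N_{v-1})\,2^{2(R_v+\dots+R_{j-1})},
\]
where an empty sum of rates is zero. Hence
\begin{equation}\label{eq:ident}
2^{2(R_j+\dots+R_K)}(\alpha_j^*+N_j)-N_j=W_1+\dots+W_j.
\end{equation}

Suppose \eqref{eq:region} holds. Its constraints with $j=m$ imply $\alpha_k\ge\alpha_k^*$ by induction on $k$. Its constraints with $m=K$, together with \eqref{eq:ident}, then give \eqref{eq:cum}.

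Conversely, suppose \eqref{eq:cum} holds, and take $\alpha=\alpha^*$. By \eqref{eq:ident}, we have $\alpha_{k+1}\le A_k$ and
\[
R_j+\dots+R_m\le R_j+\dots+R_K\le C([\alpha_j,A_j),N_j).
\]
Also $R_k=C(\Lambda_k,N_k)\le C(\Lambda_k,N_j)$ for $j\le k$, so
\[
R_j+\dots+R_m\le C([\alpha_j,\alpha_{m+1}),N_j).
\]
These two bounds are \eqref{eq:region}, which proves the claim.

\subsection{Necessity of the recursion}
Suppose an allocation satisfies \eqref{eq:cum}. For $j\in[0:K]$, put
\[
s_j=A_j-\sum_{v\le j}W_v\ge0,\qquad t_j=\sum_{v>j}\Big(\sum_{u<j}\sqrt{p_{u,v}}\Big)^2\ge0 .
\]
By the triangle inequality in Euclidean space, for $j<K$,
\[
D_{j+1}+t_{j+1}=\sum_{v>j}\Big(\sum_{u\le j}\sqrt{p_{u,v}}\Big)^2\le\big(\sqrt{t_j}+\sqrt{P_j}\big)^2 .
\]
We show by induction that $T_j\ge s_j+t_j$. Both sides are zero for $j=0$. If the inequality holds for $j$, then
\begin{align*}
s_{j+1}+t_{j+1}&=s_j+D_{j+1}+t_{j+1}-W_{j+1}\\
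&\le s_j+\big(\sqrt{t_j}+\sqrt{P_j}\big)^2-W_{j+1}\\
&\le\big(\sqrt{s_j+t_j}+\sqrt{P_j}\big)^2-W_{j+1}\ \le\ T_{j+1}.
\end{align*}
Thus every $T_j$ is nonnegative.

\subsection{Sufficiency of the recursion}
Suppose every $T_v$ is nonnegative. Put $E_v=T_v+W_v=(\sqrt{T_{v-1}}+\sqrt{P_{v-1}})^2$. Choose $\theta_v\in[0,1]$ with $W_v=\theta_vE_v$, so that $T_v=(1-\theta_v)E_v$. Define
\[
p_{u,v}=P_u\,\theta_v\prod_{u<w<v}(1-\theta_w).
\]
The sum over $v$ telescopes and is at most $P_u$, so this is a power allocation. We have $\sqrt{E_1}=\sqrt{P_0}$ and $\sqrt{E_{v+1}}=\sqrt{1-\theta_v}\sqrt{E_v}+\sqrt{P_v}$. By induction,
\[
\sum_{u<v}\Big(P_u\prod_{u<w<v}(1-\theta_w)\Big)^{1/2}=\sqrt{E_v}.
\]
Therefore $D_v=\theta_vE_v=W_v$, and \eqref{eq:cum} holds with equality. This completes the proof of Theorem \ref{th:closed}.

\section{Conclusion}
Theorem \ref{th:fixed} gives the capacity region of physically degraded Gaussian relay broadcast networks of any size, over parallel subchannels with a common order. Theorem \ref{th:closed} reduces the scalar case to one explicit recursion. Theorem \ref{th:variable} gives the capacity region when a single relay changes its position among consistently ordered receivers from one subchannel to another.

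In each case, one ordering of the power levels serves both to separate the messages and to separate the stages of relaying. The argument uses the fact that powers within a subchannel are totally ordered. It does not settle multi-antenna networks that cannot be reduced to parallel subchannels, or parallel channels in which the order of the receivers changes.

\end{document}
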